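# A Cube-Root Law for Soft Label PU Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Soft label PU learning trains and validates a score on soft labels because the true labels are hidden. Its known guarantees require the expected soft label to order the feature space correctly, or nearly so. We determine what is possible with no assumption on how the soft labels err. Suppose only that the soft label has AUC at least $1-\alpha$, that some candidate model has AUC at least $1-\beta$, and that the class prior is $p$. We prove that the minimax value of $1-AUC$ is
$$\min\left\{\frac12,\ \left(\frac{8}{\pi^2}\cdot\frac{p^2+(1-p)^2}{p(1-p)}\,\alpha\beta\right)^{1/3}\right\}+O(\alpha+\beta),$$
uniformly in $p$. For rare positives, this gives a sharp threshold for beating random guessing at $\alpha\beta=\pi^2p/64$. A polynomial-time method approaches the exact minimax value for all parameters. Selecting a model by a validation metric, however designed, is polynomially worse. The main tool is a sharp inequality for the AUCs of two conditionally independent scores.

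## 1. Introduction

In positive-unlabeled (PU) learning, the true class of most samples is never observed. Lei, Zhao, Deng and Cheng [1] attach to each sample a soft label $S\in[0,1]$, built from evidence such as symptoms or failed security checks. They train by regressing $S$ on the features $X$, and validate with a substitute metric $AUC_{SPU}$.

Their analysis uses one of three assumptions: $S$ is independent of $X$ given the true label $Y$ (Generalized SCAR), or $\mathbb E[S\mid X]$ is an increasing function of $\mathbb P(Y=1\mid X)$, or it is uniformly close to one. None can be verified from $(X,S)$, and each can fail when the soft label systematically misses one kind of positive sample.

This leaves the basic question open. If the soft label ranks well, and some model ranks well, can we learn to rank well? For classification error the triangle inequality answers it: labels with error $\alpha$ and a model with error $\beta$ lead to error at most $2\alpha+\beta$. We show that AUC obeys a different law, and find its exact leading constant.

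The contributions are as follows.

- We determine the minimax AUC loss up to an additive $O(\alpha+\beta)$, for every class prior, and locate the threshold for rare positives.
- We give a metric that certifies the true AUC from soft labels, and a polynomial-time method that is minimax optimal for all parameter values.
- We show that model selection is inherently weaker. There are regimes where learning guarantees AUC tending to $1$, while no selection rule guarantees more than $1/2$.

## 2. Related Work

**Learning under a labeling model.** Class-conditional corruption, including SCAR [2], changes AUC by an affine map [3]. The work [1] extends this to soft labels. Instance-dependent corruption leaves the optimal ranking unchanged when it preserves the order of the posterior [4, 5]. Kumagai et al. [6] recently obtained such a result for biased PU data with order-preserving confidences. Menon et al. [4] observed that AUC consistency fails without such conditions. We quantify what remains.

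**Validation without true labels.** Zavitsanos et al. [7] select PU models beyond SCAR using known or estimated propensities. Our lower bound for selection applies to every metric computed from $(X,S)$. Optimizing against the worst labeling allowed by given constraints is an idea from [8, 9]. There the constraints concern identified predictors, whereas we do not know which model is good.

**Independent signals.** The possible posteriors of two independent signals are described in [10] and by He, Sandomirskiy and Tamuz [11], who also reduce welfare problems to signals with few values. The first step of Lemma 2 adapts these ideas. For entropy, conditional independence of $S$ and $T$ given $Z$ implies the classical bound $H(Y|Z)\le H(Y|S)+H(Y|T)$. Theorem 3 is its counterpart for AUC.

**Position of this paper.** We are not aware of an earlier minimax result in this setting, or of an earlier form of Theorem 3. Our algorithm borrows the simulation technique of multicalibration and outcome indistinguishability [12, 13], and the perturbed leader method [14].

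## 3. Problem Statement

Let $(X,S,Y)$ be random, with $S\in[0,1]$ and $Y\in\{0,1\}$. The learner sees $N$ i.i.d. copies of $(X,S)$ and a finite class $\mathcal G$ of scoring functions. It outputs a score $\hat g(X,\zeta)$, where $\zeta$ is independent randomness drawn for each test point. As in [1], the soft label is not an input at test time. We write
$$p=\mathbb P(Y=1)\in(0,1),\qquad q=1-p,\qquad s=p^2+q^2,$$
and reserve $\pi$ for $3.14159\ldots$. A prime denotes an independent copy, and $\wedge,\vee$ denote minimum and maximum.

For a real random score $T$, define
$$\ell(T)=\mathbb E\big[Y(1-Y')\big(I(T<T')+\tfrac12I(T=T')\big)\big],\qquad L(T)=\frac{\ell(T)}{pq}=1-AUC(T).$$
Let $R_T=\mathbb P(T'>T\mid T)+\frac12\mathbb P(T'=T\mid T)$ be its rank, counted from the top. By symmetry of the pairs with $Y=Y'=1$,
$$\ell(T)=\mathbb E[YR_T]-p^2/2. \tag{1}$$
For $\xi\ge0$ put $\mathcal M(\xi)=\frac12\mathbb E[\xi\wedge\xi']=\frac12\int_0^\infty\mathbb P(\xi>t)^2dt$. Among randomized functions of a variable $Z$, the posterior $\theta=\mathbb P(Y=1\mid Z)$ orders every pair optimally. Its loss is
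$$\ell^*(Z)=\tfrac12\mathbb E[\theta\wedge\theta'-\theta\theta']=\mathcal M(\theta)-p^2/2, \tag{2}$$
and we set $L^*(Z)=\ell^*(Z)/(pq)$.

Our only assumption is the following, with $\alpha,\beta\in(0,1/2]$.

**Assumption 1.** $L(S)\le\alpha$, and $L(g(X))\le\beta$ for some $g\in\mathcal G$.

Throughout, $a=pq\alpha$ and $b=pq\beta$. The minimax loss is
$$\mathcal R(p,\alpha,\beta)=\sup_K\ \inf_N\ \inf_{\text{learner}}\ \sup\ \mathbb E\,L(\hat g).$$
The last supremum runs over all instances with prior $p$ and $|\mathcal G|\le K$ that satisfy Assumption 1. The learner knows $p,\alpha,\beta$. Our main result is the following.

**Theorem 1.** *Let*
$$D=\left(\frac8{\pi^2}\cdot\frac{p^2+q^2}{pq}\,\alpha\beta\right)^{1/3}.$$
*There is an absolute constant $C$ such that, for all $p,\alpha,\beta$,*
$$\big|\mathcal R(p,\alpha,\beta)-\min\{\tfrac12,D\}\big|\le C(\alpha+\beta).$$
*Moreover $\mathcal R\ge\alpha\vee\beta$, so $\mathcal R$ is within constant factors of $\alpha+\beta+\min\{\frac12,D\}$.*

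For fixed $p$ and $\alpha=\beta\to0$, the loss has order $\alpha^{2/3}$. If $p,\alpha,\beta\to0$ with $\alpha\beta/p\to\lambda$, then
$$\mathcal R\to\min\{\tfrac12,(8\lambda/\pi^2)^{1/3}\}.$$
In this limit, a fixed advantage over random guessing can be guaranteed exactly when $\lambda<\pi^2/64$.

Theorem 1 follows at once from Theorems 2, 3 and 4.

## 4. Analysis of the Minimax Loss

### 4.1. Reduction to Conditionally Independent Scores

A *structure* is a finitely valued tuple $(Z,S,T,Y)$ with $\mathbb P(Y=1)=p$, in which the real scores $S$ and $T$ are independent given $Z$. Define
$$\Phi(p,\alpha,\beta)=\sup\{L^*(Z):\ L(S)\le\alpha,\ L(T)\le\beta\},$$
where the supremum is over structures. A constant score shows that $\Phi\le1/2$.

**Theorem 2.** *$\mathcal R=\Phi$. The lower bound holds even if the learner knows the law of $(X,S)$.*

The independence comes from the adversary. If it picks the good model at random, that model's score $T$ is independent of $S$ given the features.

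### 4.2. The Cube-Root Inequality

Put $\bar\alpha=q\alpha+p/2$ and $\bar\beta=q\beta+p/2$.

**Theorem 3.** *Every structure with $L(S)\le\alpha$ and $L(T)\le\beta$ satisfies*
$$qL^*(Z)+\frac p2\le\left(\frac8{\pi^2}\cdot\frac{\bar\alpha\bar\beta}{p}\right)^{1/3} \tag{3}$$
*and, with an absolute constant $C$,*
$$L^*(Z)\le D+C(\alpha+\beta). \tag{4}$$

**Theorem 4.** *$\Phi\ge\alpha\vee\beta$, and $\Phi\ge\min\{\frac12,D\}-4(\alpha\vee\beta)$.*

The exponent has a simple source. Within a mostly negative population, let $S$ flag a fraction $v$, and let $T$ independently flag a fraction $w$. Make the doubly flagged samples positive. Their fraction is $\theta=vw$, and $Z$ cannot locate them, so $\ell^*(Z)$ has order $\theta$. The two scores lose only about $\theta v$ and $\theta w$, whose product is $\theta^3$. The constant $8/\pi^2$ comes from letting $v/w$ vary over the population in the worst way.

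### 4.3. Under Model Selection

Define $\mathcal R_{\rm sel}$ like $\mathcal R$, but require the learner to return a member of $\mathcal G$, possibly at random.

**Theorem 5.**
$$\max\left\{\beta,\ \frac12\min\Big\{1,\sqrt{\frac{\alpha}{2pq}}\Big\}\right\}\le\mathcal R_{\rm sel}\le\beta+2\sqrt{\frac\alpha{pq}}.$$
*The upper bound is attained by replacing $S$ with the indicator of its top $p$-fraction and maximizing the AUC against that indicator.*

For rare positives, selection therefore needs $\alpha\ll p$, whereas learning needs only $\alpha\beta\ll p$ with $\alpha,\beta$ small. For example, take $p=10^{-4}$ and $\alpha=\beta=10^{-3}$. By (3) and Theorem 4, the best AUC that can be guaranteed lies between $0.79$ and $0.81$. No selection rule guarantees more than $0.5$.

## 5. Learning Methods

### 5.1. A Minimax Optimal Method

For a candidate score $\hat g$, let $\rho(x)=\mathbb E[R_{\hat g}\mid X=x]$. Write $R_g$ for $R_{g(X)}$, and define
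$$W(\rho)=\max_{g\in\mathcal G}\ \sup_y\Big\{\mathbb E[\rho y]:\ \mathbb Ey=p,\ \ \mathbb E[R_Sy]\le a+\tfrac{p^2}2,\ \ \mathbb E[R_gy]\le b+\tfrac{p^2}2\Big\}, \tag{5}$$
where $y$ ranges over $[0,1]$-valued functions of $(\rho,R_g,R_S)$. By (1), the feasible $y$ are exactly the conditional means of labels allowed by Assumption 1. Hence
$$AUC_{\rm cert}(\hat g)=1-\frac{W(\rho)-p^2/2}{pq}$$
is the sharp lower bound on the true AUC given the law of $(X,S)$.

Our method repeatedly finds the worst labeling in (5), predicts it from the features, and adds the prediction to the score. The predictions use a model $Q(\cdot\mid x)$ for the rank of the soft label, which is corrected whenever the data contradict it.

Fix an integer $J$. Put $\gamma=1/J$, $\Gamma=\{0,\gamma,\ldots,1\}$ and $n=J^2$. From a first batch, estimate the rank functions and round them to $\Gamma$, obtaining $\hat R_S$ and $\hat R_g$. Start with $Q(\cdot\mid x)$ uniform on $\Gamma$, and let $\tilde R$ denote a draw from $Q(\cdot\mid X)$. A *pass* sets $F_1=0$ and runs the following steps for $t=1,\ldots,n$. Each estimation step uses a fresh batch.

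1. Let $\hat g_t=F_t(X)+J\zeta$, with $\zeta$ uniform on $[0,1]$. Estimate its mean rank $\rho_t(x)$, and round the estimate to $\hat\rho_t(x)\in\Gamma$.
2. For each $g$, estimate the laws on $\Gamma^3$ of $(\hat\rho_t,\hat R_g,\hat R_S)$ and of $(\hat\rho_t,\hat R_g,\tilde R)$. Suppose that for some $g$ and $A\subseteq\Gamma^3$, the first estimate exceeds the second on $A$ by more than $3\gamma$. Then put $f_u(x)=I((\hat\rho_t(x),\hat R_g(x),u)\in A)$ for $u\in\Gamma$, replace $Q(\cdot\mid x)$ by the Euclidean projection of $Q(\cdot\mid x)+\frac\gamma{J+1}f(x)$ onto the simplex, and start a new pass.
3. Otherwise solve (5) for the empirical laws of $(\hat\rho_t,\hat R_g,\hat R_S)$, with each constraint relaxed by $2\gamma$. This is one linear program per model. Let $(g_t,y_t)$ be optimal, with value $W_t$. Set
$$\eta_t(x)=\sum_{u\in\Gamma}Q(u\mid x)\,y_t(\hat\rho_t(x),\hat R_{g_t}(x),u),\qquad F_{t+1}=F_t+\eta_t.$$

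When a pass is completed, output the $\hat g_t$ in that pass with the smallest $W_t$.

**Theorem 6.** *Let $|\mathcal G|=K$, $\epsilon,\delta\in(0,1)$ and $J=\lceil24/(\epsilon(a\wedge b))\rceil$. Under Assumption 1, with probability at least $1-\delta$,*
$$L(\hat g)\le\Phi(p,\alpha,\beta)+\epsilon.$$
*The method uses $\mathrm{poly}(J)\log(2K/\delta)$ samples. It uses $\mathrm{poly}(J,K,\log(1/\delta))$ arithmetic operations, model evaluations, and linear programs of size $O(J^3)$.*

### 5.2. A Relabeling without Parameters

Under Assumption 1 alone, the score $\mathbb E[S\mid X]$ of [1] can fail completely. Let $X$ be binary, and let $Y$ be $X$ flipped with a small probability $\theta$. Put $S=Y$ on flipped samples, and $S=\frac12+\theta(Y-\frac12)$ on the others. Then $S$ has AUC $1$ and $X$ has AUC near $1$. However, $\mathbb E[S\mid X=0]>\frac12>\mathbb E[S\mid X=1]$, so the regression has AUC near $0$.

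For rare positives, a fixed relabeling repairs the regression. Let $U$ be the rank of $S$ from the top with ties broken at random, so that $U$ is uniform on $[0,1]$. Put
$$\varphi(u)=\frac2{u\ln^2(e^2/u)},\qquad g_\varphi(x)=\mathbb E[\varphi(U)\mid X=x].$$
Decreasing densities such as $\varphi$ are known as p-to-e calibrators [15].

**Theorem 7.** *Under Assumption 1,*
$$qL(g_\varphi)+\frac p2\le2\left(\frac{\bar\alpha\bar\beta}p\,\ln^2\frac{e^2}{\bar\alpha}\right)^{1/3}.$$

This population score uses none of $p,\alpha,\beta$. When $p\le\alpha\wedge\beta$, it is minimax up to a factor $O(\ln^{2/3}(1/\alpha))$.

## 6. Discussion

### 6.1. What Structural Assumptions Provide

Under Generalized SCAR, arbitrarily weak soft labels suffice [1]. Theorem 1 shows when some assumption of that kind is necessary. For rare positives, once $\alpha\beta$ exceeds $\pi^2p/64$, the quality of the soft labels and of the models guarantees essentially nothing. Below that threshold, no labeling model is needed. The same conclusions apply to distilling a teacher that uses privileged information [16], with $S$ as the teacher's score.

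### 6.2. Limitations

The parameters $\alpha$ and $\beta$ bound total losses, so they include the irreducible Bayes loss. The method of Theorem 6 needs $p,\alpha,\beta$ as inputs, and we have not optimized its polynomial. The constant $C$ produced by our proof is large, although (3) is free of it. A closed form for $\Phi$ at moderate $\alpha,\beta$ remains open.

## 7. Conclusion

Without a model of how soft labels err, the attainable AUC is governed by the cube root of $\alpha\beta/(pq)$, with a sharp constant. The optimum is reached by combining models against the worst labeling allowed by the data. It cannot be reached by selecting one model.

---

The appendices prove Theorems 2 to 7 in order.

## Appendix A. Proof of Theorem 2

We first record a scaling property, which is used in Appendices C and E.

**Lemma 1.** *If $c\ge1$ and a structure has $L(S)\le c\alpha$ and $L(T)\le c\beta$, then $L^*(Z)\le c\,\Phi(p,\alpha,\beta)$.*

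*Proof.* Independently, with probability $1-c^{-1/2}$, let $Z$ reveal $Y$. In that case put both scores above all their old values if $Y=1$, and below them if $Y=0$. The result is a structure. Pairs containing a revealed sample contribute nothing to $\ell(S)$, $\ell(T)$ or (2), so all three losses are divided by $c$. ∎

Theorem 6, whose proof does not use Theorem 2, gives $\mathcal R\le\Phi$.

For the converse, fix a structure with $L(S)\le\alpha$ and $L(T)\le\beta$. Rescale $S$ into $[0,1)$, and let $\nu$ be the number of values of $T$. For each $z$, divide the circle $\mathbb R/\mathbb Z$ into arcs of lengths $\mathbb P(T=t\mid Z=z)$. Let $t(z,u)$ be the value whose arc contains $u$.

Take $X=(Z,\xi)$, with $\xi$ uniform on the circle and independent of $(Z,S)$. Let $\mathcal G$ consist of
$$g_j(X)=t(Z,\xi+j/K),\qquad j=1,\ldots,K.$$
In instance $j$, draw $Y$ from its conditional law in the structure, with $g_j(X)$ in place of $T$. By conditional independence, $(Z,S,g_j(X),Y)$ has the law of the structure. Thus every instance satisfies Assumption 1, and all have the same law of $(X,S)$.

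The fraction of the points $\xi+j/K$ in an arc differs from its length by at most $1/K$. Hence the average over $j$ of $\mathbb P_j(Y=1\mid X)$ is within $\nu/K$ of $\theta(Z)$. By (1), a score with mean rank $\rho$ has average loss at least
$$\mathbb E[\rho\theta]-p^2/2-\nu/K\ \ge\ \ell^*(Z)-\nu/K.$$
The last step applies (1) and (2) to a label whose posterior given $X$ is $\theta(Z)$. Letting $K\to\infty$ gives $\mathcal R\ge\Phi$. ∎

## Appendix B. Proof of Theorem 3

**Lemma 2.** *Let $Z,S,T$ be finitely valued, with $S$ and $T$ independent given $Z$, and let $Y$ be any binary variable. Put $\theta=\mathbb E[Y\mid Z]$, $h_S=\mathbb E[Y\mid Z,S]$ and $h_T=\mathbb E[Y\mid Z,T]$. Then, with $0/0=0$,*
$$\sqrt{\mathcal M(h_S)\mathcal M(h_T)}\ge\frac\pi8\,\mathbb E\frac{\theta\theta'}{\sqrt{\theta\vee\theta'}}.$$

*Proof. Step 1: reduction to rectangles.* Fix $z$ with $\theta(z)>0$. Let $h^*$ be the nonincreasing rearrangement of $h_S$ given $Z=z$, extended by zero beyond $1$. Write $h^*=\sum_ic_iI_{[0,v_i)}$ with $c_i,v_i>0$, so that $\sum_ic_iv_i=\theta$. Given $Z=z$, let $V=v_i$ with probability $c_iv_i/\theta$, and let $H=\theta/V$. This is Khinchine's representation of a monotone density:
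$$h^*(x)=\mathbb E[H\,I(x<V)\mid z].$$
Where $\theta=0$, set $V=H=0$. For every $t\ge0$, we claim that
$$\mathbb E[h_S\wedge t]\ge\mathbb E[V(H\wedge t)],\qquad \mathbb E[h_T\wedge t]\ge\mathbb E[H(V\wedge t)]. \tag{6}$$

The first inequality follows by applying Jensen's inequality to $h^*(x)\wedge t$ and integrating over $x$.

For the second, let $t\le1$. Given $Z=z$, choose an event $A$ of probability $t$ on which $h_S$ is largest, using only $S$ and independent randomization. Since $A$ is conditionally independent of $T$, we have $\mathbb P(Y=1,A\mid z,T)\le h_T\wedge t$. Therefore
$$\mathbb E[H(V\wedge t)\mid z]=\int_0^th^*(x)\,dx=\mathbb P(Y=1,A\mid z)\le\mathbb E[h_T\wedge t\mid z].$$
For $t>1$, both ends equal $\theta$. This proves (6).

Applying (6) to each of the two copies in turn gives
$$\mathcal M(h_S)\ge\tfrac12\mathbb E[VV'(H\wedge H')],\qquad\mathcal M(h_T)\ge\tfrac12\mathbb E[HH'(V\wedge V')].$$

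*Step 2: Cauchy–Schwarz.* Let $d\mu=\theta\,d\mathbb P$. Order points by $H$, breaking ties with an independent uniform variable, and let $\sigma_1$ be the $\mu$-mass below the current point. Define $\sigma_2$ in the same way from $V$. Then $\mu(\sigma_i\le u)\le u$. Since $VV'(H\wedge H')=\theta\theta'/(H\vee H')$, the two lower bounds above equal $\int\sigma_1H^{-1}d\mu$ and $\int\sigma_2V^{-1}d\mu$. As $HV=\theta$,
$$\sqrt{\mathcal M(h_S)\mathcal M(h_T)}\ge\int\theta^{-1/2}\sqrt{\sigma_1\sigma_2}\,d\mu. \tag{7}$$

*Step 3: a quarter disc.* For any event $E$,
$$\begin{aligned}\int_E\sqrt{\sigma_1\sigma_2}\,d\mu&=\iint_{x,y>0}\mu(E,\ \sigma_1>x^2,\ \sigma_2>y^2)\,dx\,dy\\&\ge\iint_{x,y>0}(\mu(E)-x^2-y^2)_+\,dx\,dy=\frac\pi8\mu(E)^2.\end{aligned}$$
Take $E=\{\theta^{-1/2}>t\}$ and integrate over $t>0$. The right side of (7) is then at least $\frac\pi8\iint(\theta\vee\theta')^{-1/2}d\mu\,d\mu$, as claimed. ∎

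**Proof of (3).** By Jensen's inequality,
$$\mathbb E\frac{\theta\theta'}{\sqrt{\theta\vee\theta'}}\ge\mathbb E(\theta\wedge\theta')^{3/2}\ge(2\mathcal M(\theta))^{3/2}.$$
Lemma 2 therefore gives $\mathcal M(\theta)^3\le\frac8{\pi^2}\mathcal M(h_S)\mathcal M(h_T)$. By (2), we have $\mathcal M(\theta)=p(qL^*(Z)+p/2)$, $\mathcal M(h_S)\le p\bar\alpha$ and $\mathcal M(h_T)\le p\bar\beta$. This proves (3).

**Proof of (4).** By symmetry, assume $a\le b$. Let $B=I(\theta>1/2)$ and $\vartheta=\theta\wedge(1-\theta)$. Write $m=\vartheta\wedge\vartheta'$, $M=\vartheta\vee\vartheta'$, and $w_E=\mathbb E[\vartheta I_E]$. By (2),
$$2\ell^*(Z)=\mathbb E[m\,I(B=B')]-(w_{\{B=0\}}-w_{\{B=1\}})^2\le\mathbb E[m\,I(B=B')]. \tag{8}$$

A *cell* is an event determined by $Z$ on which $B$ is constant. Let $a_E$ and $b_E$ be the contributions to $\ell(S)$ and $\ell(T)$ of pairs with both members in the cell $E$. Over disjoint cells, they sum to at most $a$ and $b$.

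Apply Lemma 2 to the label $I_E\,I(Y\ne B)$. The pairwise optimality behind (2) gives $\mathcal M(h_S)\le a_E+w_E^2/2$ for this label, and likewise for $T$. By the AM–GM inequality, for every $k>0$,
$$\frac{a_E}k+kb_E\ge\mathbb E\left[I_EI_{E'}\,\vartheta\vartheta'\left(\frac\pi{4\sqrt M}-\frac{k+k^{-1}}2\right)\right]. \tag{9}$$
If $\vartheta\le t\le1/2$ on $E$, take $k=\sqrt{2t}$. The factor in parentheses is then at least $(\pi\sqrt2/4-1)/k\ge1/(10k)$, so
$$w_E^2\le10(a_E+2tb_E). \tag{10}$$

Let $\kappa=(a+b)/(2\sqrt{ab})\ge1$, and let $\tau$ be the largest power of $2$ not exceeding $(\pi/(8\kappa))^2$. Since $\kappa^2\le b/a$, we have $a/\tau\le13b$. Call a sample *low* if $\vartheta\le\tau$, and *high* otherwise. We split the right side of (8) into three parts.

*Two low samples.* Sum (9) over the cells $E_i=\{B=i,\vartheta\le\tau\}$, $i=0,1$, with $k=\sqrt{a/b}$. With $A=\{B=B',M\le\tau\}$, this gives
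$$2\sqrt{ab}\ge\mathbb E\big[I_A\,m\,(\tfrac\pi4\sqrt M-\kappa M)\big]. \tag{11}$$
The function $\frac\pi4\sqrt t-\kappa t$ is increasing on $[0,\tau]$. Put $x=4\kappa\sqrt m/\pi$, which is at most $1/2$ on $A$, and put $\psi=m^{3/2}(1-x)$. Then (11) gives $\mathbb E[I_A\psi]\le\frac8\pi\sqrt{ab}$. On $A$,
$$m=m(1-x)+mx\le\psi^{2/3}+\frac{8\kappa}\pi\psi.$$
With $\sigma=\mathbb P(B=B')$, Hölder's inequality now yields
$$\mathbb E[I_Am]\le2\left(\frac8{\pi^2}\sigma ab\right)^{1/3}+\frac{32}{\pi^2}(a+b). \tag{12}$$
Since $\frac\pi4\sqrt M-\kappa M\ge\kappa M$ on $A$, (11) also gives
$$w_{E_0}^2+w_{E_1}^2\le2\sqrt{ab}/\kappa\le4a. \tag{13}$$

*Two high samples.* For $t_j=2^{-j}\in[2\tau,1/2]$, let $E_{ij}=\{B=i,\ t_j/2<\vartheta\le t_j\}$ and $x_{ij}=\sqrt{t_j}\,\mathbb P(E_{ij})$. By (10),
$$\sum_{i,j}x_{ij}^2\le\sum_{i,j}\frac{4w_{E_{ij}}^2}{t_j}\le\frac{20a}\tau+80b\le340b.$$
The contribution $\Delta$ of these pairs therefore satisfies
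$$\Delta\le\sum_{i,j,l}2^{-|j-l|/2}x_{ij}x_{il}\le6\sum_{i,j}x_{ij}^2=O(b).$$

*One low and one high sample.* Put $P_i=\mathbb P(B=i,\vartheta>\tau)$, so that $\tau(P_0^2+P_1^2)\le\Delta$. By (13), these pairs contribute
$$2\sum_iw_{E_i}P_i\le4\sqrt{a\Delta/\tau}=O(b).$$

It remains to replace $\sigma$ by $s$. We have $p-\mathbb P(B=1)=w_{\{B=0\}}-w_{\{B=1\}}$, which is $O(\sqrt b)$ by (10). Thus $\sigma\le s+O(\sqrt b)$. Since $s\ge1/2$ and $a\le b\le1$,
$$(\sigma ab)^{1/3}\le(sab)^{1/3}+O(b).$$
Adding the three parts in (8) gives $\ell^*(Z)\le(8sab/\pi^2)^{1/3}+O(b)=pqD+O(b)$, with absolute constants. This is (4). ∎

## Appendix C. Proof of Theorem 4

Take $Z$ and $S$ constant, and $T=Y$. Lemma 1 with $c=1/(2\alpha)$ gives $\Phi\ge\alpha$. Symmetrically, $\Phi\ge\beta$.

For the second bound, we may assume $p\le1/2$, by exchanging the classes and negating the scores. Put
$$\Lambda=\frac{\pi D}{4(\alpha\vee\beta)},\qquad k=\sqrt{a/b},\qquad\theta_0=\frac{2pqD}s.$$
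If $\Lambda<2$, the claimed bound is negative, so assume $\Lambda\ge2$. The definition of $D$ gives
$$\frac\pi8s\,\theta_0^{3/2}=\sqrt{ab},\qquad\sqrt{\theta_0}\,(k\vee k^{-1})=\Lambda^{-1}. \tag{14}$$
Let $\vartheta=\theta_0\wedge p$, so that $\vartheta\le\Lambda^{-2}\le1/4$. Let $m_1=(p-\vartheta)/(1-2\vartheta)$ and $m_0=1-m_1$. Let $\chi(z)$ be $\sqrt{z/(1-z)}$ clipped to $[\Lambda^{-1},\Lambda]$.

Take $Z=(B,z)$, where $B\sim\mathrm{Bernoulli}(m_1)$ and $z$ is independently uniform on the midpoints of a regular grid in $(0,1)$. Given $Z$, draw independently
$$I_1\sim\mathrm{Bernoulli}\big(k\sqrt\vartheta\,\chi(z)\big),\qquad I_2\sim\mathrm{Bernoulli}\big(\sqrt\vartheta/(k\chi(z))\big).$$
Both parameters are at most $1$ by (14), and their product is $\vartheta$. Let $Y=1-B$ if $I_1I_2=1$, and $Y=B$ otherwise. Then $\mathbb P(Y=1)=p$. Set
$$(S,T)=\begin{cases}\big(I_1(1-z),\ I_2z\big),&B=0,\\ \big(3-I_1(1-z),\ 3-I_2z\big),&B=1.\end{cases}$$
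This is a structure. Its posterior given $Z$ is $\vartheta$ or $1-\vartheta$, so (2) gives
$$\ell^*(Z)=\frac{pq-m_0m_1(1-2\vartheta)}2=\frac{\vartheta(s-\vartheta)}{2(1-2\vartheta)}\ge\frac{s\vartheta}2.$$
If $\vartheta=\theta_0$, then $L^*(Z)\ge D$. If $\vartheta=p$, then $m_1=0$ and $L^*(Z)=1/2$. In both cases $L^*(Z)\ge\min\{\frac12,D\}$.

Since $\chi(1-z)=1/\chi(z)$,
$$\omega:=\int_0^1(1-z)\chi(z)\,dz=\int_0^1\frac z{\chi(z)}\,dz\le\int_0^1\sqrt{z(1-z)}\,dz+\Lambda^{-3}=\frac\pi8+\Lambda^{-3}.$$
As the grid is refined, (1) shows that pairs with $B=B'=i$ contribute $m_i^2(k\vartheta^{3/2}\omega-\vartheta^2/2)$ to $\ell(S)$ in the limit. Pairs with $B\ne B'$ contribute $m_0m_1\vartheta^2$. The limit of $\ell(S)$ is therefore at most $(m_0^2+m_1^2)k\vartheta^{3/2}\omega$. The same holds for $\ell(T)$ with $1/k$ in place of $k$.

Because $m_0-m_1=(q-p)/(1-2\vartheta)$, we have $m_0^2+m_1^2\le s/(1-2\vartheta)^2$. By (14), the limiting losses are at most $ca$ and $cb$, where
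$$c=(1-2\Lambda^{-2})^{-2}\big(1+\tfrac8\pi\Lambda^{-3}\big),\qquad c^{-1}\ge1-3/\Lambda.$$
Lemma 1 and passage to the limit give
$$\Phi\ge\min\{\tfrac12,D\}-3D/\Lambda\ge\min\{\tfrac12,D\}-4(\alpha\vee\beta).\qquad∎$$

## Appendix D. Proof of Theorem 5

Break ties in $S$ at random, which does not change $\ell(S)$. Let $S_0$ indicate the top $p$-fraction. Put
$$w=\mathbb P(Y=1,S_0=0)=\mathbb P(Y=0,S_0=1).$$
The soft label misorders every pair with one member in each of these events, so $w^2\le a$. By (1), the losses of any $g$ against $Y$ and against $S_0$ differ by $|\mathbb E[R_g(Y-S_0)]|\le w$. The best model against $S_0$ thus has $\ell\le b+2\sqrt a$. The quantile and the $K$ losses can be estimated to any accuracy, uniformly over distributions. This proves the upper bound.

We have $\mathcal R_{\rm sel}\ge\mathcal R\ge\beta$. For the other lower bound, let $w=\min\{p,q,\sqrt{2a}\}$. Let $X$ take the values $1,2,3,4$ with probabilities $p-w,w,w,q-w$, and give them soft labels $1,\frac12,\frac12,0$. In instance $i\in\{2,3\}$, set $Y=I(X\in\{1,i\})$. Both instances have $\ell(S)=w^2/2\le a$ and the same law of $(X,S)$.

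Let $g_2$ rank the points, from the top, as $2,1,4,3$. Let $g_3$ rank them as $3,1,4,2$. In instance $i$, the model $g_i$ has zero loss. The other model has
$$L=1-(1-w/p)(1-w/q)\ge\frac w{p\wedge q}\ge\min\Big\{1,\sqrt{\frac\alpha{2pq}}\Big\}.$$
Any rule selects the wrong model with probability at least $1/2$ in one of the two instances. ∎

## Appendix E. Proof of Theorem 6

**Lemma 3.** *Suppose $R\in[0,1]$ satisfies $\mathbb E(u-R)_+\le u^2/2+\lambda$ for all $u\in[0,1]$. Then, for any label with prior $p$,*
$$\ell^*(R)\le\mathbb E[YR]-p^2/2+\lambda.$$
*Every rank $R_T$ satisfies the hypothesis with $\lambda=0$.*

*Proof.* For an event $A$ with probability $u$, we have $\mathbb E[RI_A]\ge u^2-\mathbb E(u-R)_+\ge u^2/2-\lambda$. Take $A=\{h>t\}$ with $h=\mathbb E[Y\mid R]$, and integrate over $t\in[0,1]$. This gives $\mathbb E[YR]\ge\mathcal M(h)-\lambda$, and (2) proves the first claim. The rank $R_T$ is a conditional mean of the uniform rank obtained by random tie-breaking, so Jensen's inequality proves the second. ∎

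*Estimation.* We work on the event that all rounded ranks, including $\hat\rho_t$, are uniformly accurate to $\gamma$, and all laws in Step 2 are accurate to $\gamma$ in total variation. The first requirement uses the Dvoretzky–Kiefer–Wolfowitz inequality $\mathbb P(\sup|\hat F-F|>u)\le2e^{-2Nu^2}$ [17]. The second uses Hoeffding's inequality and a union bound over subsets of $\Gamma^3$. For $O(J^5)$ rounds, batches of size $O(J^2(J^3+\log(K/\delta)))$ give this event probability at least $1-\delta$. If the bound on restarts below is exceeded, or Step 3 is infeasible, the method may stop with any output.

*Number of passes.* Let $e_u$ be the unit vector indexed by $u\in\Gamma$. The potential $\mathbb E\|Q(\cdot\mid X)-e_{\hat R_S}\|^2$ lies in $[0,2]$. At a restart, $\mathbb E\langle f,e_{\hat R_S}-Q\rangle\ge\gamma$ and $\|f\|^2\le J+1$. Projection does not increase distances to points of the simplex, so the potential falls by at least $\gamma^2/(J+1)$. There are thus at most $2J^2(J+1)$ restarts, and $O(J^5)$ rounds in total. Every function can be evaluated at a new point by replaying the rounds. This proves the resource bounds.

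*The value $W_t$ bounds the true loss.* Consider the completed pass, during which $Q$ is fixed. For the good model $g$, the function $\mathbb E[Y\mid\hat\rho_t,\hat R_g,\hat R_S]$ is feasible in Step 3. Hence $\ell(\hat g_t)+p^2/2\le W_t+2\gamma$. Since no restart occurred, the empirical law used in Step 3 is within $4\gamma$ of the law of $(\hat\rho_t,\hat R_{g_t},\tilde R)$. So $W_t\le\mathbb E[\rho_t\eta_t]+5\gamma$, and the output satisfies
$$\ell(\hat g)+\frac{p^2}2\le\frac1n\sum_t\mathbb E[\rho_t\eta_t]+7\gamma. \tag{15}$$

*Regret.* Put
$$\Psi(F)=\tfrac12\mathbb E\big[(F(X)+J\zeta)\wedge(F(X')+J\zeta')\big].$$
Its derivative in the direction $\eta$ is $\mathbb E[\eta\rho_F]$, where $\rho_F(x)=\mathbb P(J(\zeta'-\zeta)>F(x)-F(X'))$. Note that $\rho_{F_t}=\rho_t$. The density of $J(\zeta'-\zeta)$ is at most $\gamma$, so adding a $[0,1]$-valued function to $F$ changes $\rho_F$ by at most $\gamma$. Therefore
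$$\Psi(F_{t+1})-\Psi(F_t)\ge\mathbb E[\rho_t\eta_t]-\gamma.$$
Let $\bar\eta=\frac1n\sum_t\eta_t$. Since $\Psi(0)\ge0$ and $\Psi(F_{n+1})\le n\mathcal M(\bar\eta)+J/2$,
$$\frac1n\sum_t\mathbb E[\rho_t\eta_t]\le\mathcal M(\bar\eta)+2\gamma. \tag{16}$$

*The pass defines a structure.* Let $Z=(\hat R_g)_{g\in\mathcal G}$, which is finitely valued. By induction, $Q$, $F_t$ and $\hat\rho_t$ depend on $X$ only through $Z$. Draw $\iota$ uniformly from $\{1,\ldots,n\}$, independently of $(Z,\tilde R)$. Put $\check R=\hat R_{g_\iota}$, and draw
$$\tilde Y\sim\mathrm{Bernoulli}\big(y_\iota(\hat\rho_\iota,\check R,\tilde R)\big).$$
Then $\tilde R$ and $\check R$ are independent given $Z$, and $\mathbb E[\tilde Y\mid Z]=\bar\eta$. The three constraints in (5) hold for $(\tilde Y,\tilde R,\check R)$ up to $6\gamma$.

Change $\tilde Y$ on an event of probability at most $6\gamma$ so that its prior is exactly $p$. Writing $\theta$ for its new posterior given $Z$, we obtain
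$$\mathcal M(\bar\eta)\le\mathcal M(\theta)+6\gamma,\qquad\mathbb E[\tilde Y\tilde R]\le a+\tfrac{p^2}2+12\gamma,\qquad\mathbb E[\tilde Y\check R]\le b+\tfrac{p^2}2+12\gamma.$$

Each rounded rank satisfies the hypothesis of Lemma 3 with $\lambda=\gamma$, and so does the mixture $\check R$. The law of $\tilde R$ is within $4\gamma$ of the empirical law of $\hat R_S$, hence within $5\gamma$ of its true law. So $\tilde R$ satisfies the hypothesis with $\lambda=6\gamma$.

The scores $\mathbb E[\tilde Y\mid\tilde R]$ and $\mathbb E[\tilde Y\mid\check R]$ therefore form a structure with $Z$ and $\tilde Y$, and their losses are at most $a+18\gamma$ and $b+18\gamma$. By Lemma 1,
$$\mathcal M(\theta)-\frac{p^2}2\le pq\Big(1+\frac{18\gamma}{a\wedge b}\Big)\Phi.$$
Combining this with (15), (16) and $\Phi\le1/2$ gives
$$L(\hat g)\le\Phi+\frac{9\gamma}{a\wedge b}+\frac{15\gamma}{pq}\le\Phi+\frac{24\gamma}{a\wedge b}\le\Phi+\epsilon.\qquad∎$$

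## Appendix F. Proof of Theorem 7

Let $\eta=\mathbb E[Y\mid X]$, and let $R$ be the rank of $g_\varphi(X)$. Since $\mathbb Eg_\varphi=\int_0^1\varphi=1$, Markov's inequality gives $R\le1/g_\varphi(X)$. By Cauchy–Schwarz, $\eta^2\le g_\varphi\,\mathbb E[Y/\varphi(U)\mid X]$.

The function $1/\varphi$ is increasing and concave on $(0,1]$, and (1) gives $\mathbb E[U\mid Y=1]\le\bar\alpha$. Hence, for any $\tau>0$,
$$\mathbb E[\eta R\,I(\eta>\tau)]\le\frac1\tau\mathbb E\frac Y{\varphi(U)}\le\frac p{\tau\varphi(\bar\alpha)}.$$
By (2), $\mathcal M(\eta)\le p\bar\beta$, so
$$\mathbb E[\eta R\,I(\eta\le\tau)]\le\int_0^\tau\mathbb P(\eta>t)\,dt\le\sqrt{2\tau p\bar\beta}.$$
The minimum of the sum over $\tau$ is $3\big(p^2\bar\beta/(2\varphi(\bar\alpha))\big)^{1/3}$. Divide by $p$, and use (1) and $3/4^{1/3}<2$. ∎
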